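# Inconsistency on a Single Training Set and Generalization Gap of Noisy Gradient Training

Claude

*Autonomous unpublished manuscript*

## Abstract

Johnson and Zhang bound the expected generalization gap through the *inconsistency* and *instability* of model outputs, both averaged over training sets. In practice only one training set is available. We ask whether models that agree on unlabeled data, after independent runs on that one set, must have a small gap on it. For gradient training with Gaussian noise the answer is yes. The discrepancy between two runs bounds the gap of either model, with no instability term, up to a remainder that vanishes uniformly over networks, data distributions, and numbers of steps at a fixed noise budget. The second run can even be replaced by an arbitrary predictor fitted to the same data. The leading constant is optimal, and the remainder cannot decay polynomially in the sample size. For Gibbs sampling the answer is very different. An observed inconsistency $c$ guarantees a gap only of order $1/\ln(1/c)$, however large the sample, and this order is sharp.

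## 1 Introduction

A quantity that predicts the *generalization gap* without labels is useful both for selecting models and for designing algorithms. Johnson and Zhang [1] proposed two such quantities. *Inconsistency* compares the outputs of independent runs on the same training set, and *instability* compares mean outputs across training sets. Their theorem bounds the expected gap using the sum of the two and a mutual information. Their experiments with full-size data then use inconsistency alone, since it can be measured without a second training set. Later work has developed a local version into a training objective [2].

The theorem does not cover this use. Besides requiring instability, it averages both the gap and the inconsistency over training sets. A procedure could be inconsistent on a few training sets while, on all the others, every run overfits in the same way. We therefore ask:

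> *What does the inconsistency observed on one training set imply about the generalization gap on that training set?*

Some restriction is needed. A procedure that memorizes its training points and predicts a constant elsewhere is perfectly consistent on unseen data. We study the two standard models of stochastic training in which each example has limited influence: noisy gradient methods [3, 4] and Gibbs sampling [5]. On average over training sets, both have a gap of at most a constant times the square root of inconsistency. We find that they behave very differently on a single training set.

The paper makes three contributions.

- For noisy gradient training, we bound the gap of the trained model by its discrepancy on unlabeled data from a second run, or from any other predictor built from the same training set (Theorem 2.1).
- We show that the leading constant is optimal, and that the remainder cannot be $O(n^{-c})$ for any $c>0$ (Proposition 3.1 and Theorem 3.2).
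- For Gibbs sampling, we determine up to a constant factor the largest gap compatible with a small observed inconsistency (Theorem 3.3).

## 2 Theory

**Notation.** The training set $Z_n=(z_1,\dots,z_n)$ consists of iid labeled points $z=(x,y)$ with distribution $\nu$, and $\hat\nu$ is its empirical distribution. We write $\nu h=\int h\,d\nu$. The model $\theta$ outputs a probability vector $f(\theta,x)$. As in [1], the loss $\phi\in[0,1]$ satisfies $|\phi(f,y)-\phi(f',y)|\le\frac\gamma2\|f-f'\|_1$. Let $\Theta,\Theta'$ be the results of independent runs on $Z_n$, and put
$$
\ell_\theta(z)=\phi(f(\theta,x),y),\qquad \mathrm{gap}(\theta)=\nu\ell_\theta-\hat\nu\ell_\theta,\qquad \overline{\mathrm{gap}}(Z_n)=\mathbb E[\mathrm{gap}(\Theta)\mid Z_n].
$$

**Inconsistency on one training set.** For a predictor $f_0$, define
$$
\mathrm{kl}(f_0,\theta)=\mathbb E_X\,\mathrm{KL}\big(f_0(X)\,\|\,f(\theta,X)\big),\qquad
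\mathcal C(Z_n)=\mathbb E\big[\mathrm{kl}(f(\Theta',\cdot),\Theta)\mid Z_n\big].
$$
Both can be estimated from trained models and unlabeled data. The inconsistency of [1] is $\mathcal C_P=\mathbb E\,\mathcal C(Z_n)$.

**Noisy-sum procedures.** A *noisy-sum procedure with budget $\mu$* sees the data only through
$$
u_t=\sum_{i=1}^n g_t(z_i)+\xi_t,\qquad t=1,\dots,T,
$$
where the $\xi_t$ are independent standard normal variables. The real function $g_t$ may depend in any measurable way on $u_1,\dots,u_{t-1}$, and $\Theta$ is any function of $u=(u_t)$. We require $\sum_t g_t(z)^2\le\mu^2$ for every $z$ and every history.

The main example is gradient descent with per-example gradients $v$ clipped to norm $R$:
$$
\theta_{s+1}=\theta_s-\frac{\eta_s}{n}\sum_{i=1}^n v(\theta_s,z_i)+\mathcal N(0,\sigma_s^2I),\qquad
\mu^2=\frac{R^2}{n^2}\sum_s\frac{\eta_s^2}{\sigma_s^2}.
$$
Each coordinate of each step is one sum. Momentum, weight decay, projection, and iterate averaging are allowed. Sums with $g_t=0$ supply the random initialization.

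**Theorem 2.1.** *There is an absolute constant $c_0$ with the following property. Consider any data distribution and any noisy-sum procedure with budget $\mu$. Let $n\ge16$ and*
$$
\kappa=\sqrt{e^{\mu^2}-1},\qquad \rho_n=c_0(1+\mu^2)\sqrt{\frac{\ln\ln n}{\ln n}}.
$$
*With probability at least $1-\exp(-n^{1/10})$ over $Z_n$, we have, simultaneously for all predictors $f_0$,*
$$
\mathbb E\Big[\Big(|\mathrm{gap}(\Theta)|-\gamma\kappa\sqrt{\mathrm{kl}(f_0,\Theta)/2}\Big)_+\ \Big|\ Z_n\Big]\le\rho_n, \tag{1}
$$
*and also*
$$
\mathbb E\big[\,|\mathrm{gap}(\Theta)|\ \big|\ Z_n\big]\le\frac{\gamma\kappa}{2}\sqrt{\mathcal C(Z_n)}+\rho_n. \tag{2}
$$

The proof is in Appendix A. To apply the theorem to two runs, take $f_0=f(\Theta',\cdot)$ and use Markov's inequality. With probability at least $1-\delta-\exp(-n^{1/10})$,
$$
|\mathrm{gap}(\Theta)|\le\gamma\kappa\sqrt{\tfrac12\,\mathbb E_X\mathrm{KL}\big(f(\Theta',X)\,\|\,f(\Theta,X)\big)}+\frac{\rho_n}{\delta}.
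$$
No convexity or smoothness is assumed, and the number of parameters does not appear. The reference $f_0$ in (1) may be chosen after seeing all of $Z_n$, by any method, provided that it does not use the noise of the run being assessed.

A replace-one argument does not give this result, because the reference may change completely when one example is replaced. We show instead that the training loss is close to a reweighted test loss $\nu(\ell_\Theta W)$. The weight $W(z)$ is an exponential martingale of the injected noise, so it has mean one *given the entire training set*. It is therefore uncorrelated with anything computed from the training set alone. To construct $W$, we suppress the directions in which the sums are dominated by sampling fluctuations, and prove that these directions carry little information per example.

**Relation to earlier bounds.** Stability, information, and privacy arguments give bounds of order $\mu$ for such procedures, up to confidence and sampling terms [3, 4, 6]. These do not improve when two runs agree. The refinements in [7, 8] use the variance of a query across data points, which corresponds to comparing the loss with a constant. The PAC-Bayes bounds of [9, 10] allow a reference learned from the same data, but it must be learned privately. The certificates of [11] use one observed sample, but require verifying the procedure on its neighboring training sets. For fixed $\mu$, Theorem 2.1 removes both the instability term and the average over training sets from the bound of [1], at the price of $\rho_n$. We know of no earlier bound that does so.

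**Relation to *disagreement*.** The proof establishes inequality (11) below, which holds for any loss in $[0,1]$. For the 0–1 loss, it bounds the difference between test and training error by $\kappa$ times the square root of the disagreement rate of two runs, up to the same remainder. The equality between disagreement and test error studied in [12] rests on calibration of the ensemble. Our inequality needs no calibration.

## 3 Worst-case study

We examine three aspects of Theorem 2.1: its constant (Section 3.1), its remainder (Section 3.2), and its restriction to noisy sums (Section 3.3). Proofs are in Appendices B–D.

Two of the constructions use the following *random-label problem*. The input is uniform on $\{1,\dots,d\}$ and the label is an independent uniform sign. A model is a vector $\sigma\in\{\pm1\}^d$ and gives probability $3/4$ to the label $\sigma_x$. The loss is $3/2-2f[y]$ clipped to $[0,1]$. It has $\gamma=2$ and equals the 0–1 loss on these models. Every model has test loss $1/2$, and the KL divergence between any two outputs is less than 1.

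### 3.1 On the constant

**Proposition 3.1.** *Fix $\mu>0$. Neither (1) nor (2) remains true if $\kappa$ is replaced by a smaller number, even if $\rho_n$ is replaced by any other sequence tending to zero.*

### 3.2 On the remainder

One might expect a remainder of order $n^{-1/2}$. However, adaptively chosen sums can produce an overfitted model that is exactly the same in almost every run.

**Theorem 3.2.** *For all large $n$ there are a random-label problem and a noisy-sum procedure with budget 1 such that, with probability $1-o(1)$ over $Z_n$,*
$$
\mathcal C(Z_n)\le\frac2n\qquad\text{and}\qquad\overline{\mathrm{gap}}(Z_n)\ge\exp\big(-O(\sqrt{\ln n\,\ln\ln n})\big).
$$

Thus the best possible remainder in (2) tends to zero, but more slowly than every power of $n$.

### 3.3 On the predictiveness of inconsistency for Gibbs sampling

A *Gibbs procedure* with prior $\pi$ and per-example inverse temperature $\beta$ draws $\Theta$ from the distribution proportional to $\exp(-\beta\sum_i\ell_\theta(z_i))\,\pi(d\theta)$. It is $\varepsilon$-differentially private with $\varepsilon=2\beta$. That is, replacing one example changes the probability of any set of outputs by a factor of at most $e^\varepsilon$. A replace-one argument, given in Appendix D, yields
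$$
\big|\mathbb E\,\overline{\mathrm{gap}}(Z_n)\big|\le\frac\gamma2(e^{2\beta}-1)\sqrt{\mathcal C_P}. \tag{3}
$$

To describe a single training set, consider the supremum of all $t$ for which
$$
\Pr\big[\mathcal C(Z_n)\le c,\ \overline{\mathrm{gap}}(Z_n)>t\big]>\delta
$$
for some data distribution, model class, prior, and loss with $\gamma\le2$. Let $\mathcal G_\beta(c,\delta)$ be the limit superior of this supremum as $n\to\infty$. For noisy-sum procedures, the corresponding quantity is at most $\kappa\sqrt c$ by (2).

**Theorem 3.3.** *Fix $\beta>0$ and $\delta\in(0,1)$. As $c\to0$,*
$$
\Big(\frac14-o(1)\Big)\frac{\beta\ln(1/\delta)}{\ln(1/c)}\le\mathcal G_\beta(c,\delta)\le\big(4+o(1)\big)\frac{\beta\ln(1/\delta)}{\ln(1/c)}.
$$
*Moreover, every $\varepsilon$-differentially private procedure satisfies, for all $n$, all $c>0$, and all integers $k\ge1$,*
$$
\Pr\Big[\mathcal C(Z_n)\le c,\ \ \ln\big(1+\overline{\mathrm{gap}}(Z_n)\big)>\gamma e^{\varepsilon k}\sqrt c+\frac kn+\frac{\ln(1/\delta)}k\Big]\le\delta. \tag{4}
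$$

To certify a small gap $t$ in large samples, it is therefore enough to observe inconsistency of order $t^2$ under noisy gradient training. Under Gibbs sampling one must observe $\exp(-\Theta(1/t))$.

The lower bound changes only the prior. A heavy-tailed prior makes the posterior concentrate on one model, and that model overfits like a draw at a higher temperature. In particular, for every $\beta>0$, two runs can coincide with probability 0.99 on a model whose gap stays bounded away from zero as $n\to\infty$. So Theorem 2.1 cannot follow from privacy alone. A different limitation of Gaussian noisy sums, concerning private selection, is studied in [13].

## 4 Limitations and discussion

Theorem 2.1 needs a bounded loss, injected noise, and a moderate budget. It does not cover plain SGD. It does cover noisy mini-batch training when examples are assigned to batches independently of one another. One treats each example's assignments as part of $z$, and imposes the budget on these marked examples.

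The remainder decays slowly and we have not computed $c_0$. The theorem therefore describes large-sample behavior and is not a numerical certificate at practical sample sizes. Theorem 3.2 rules out a polynomial rate for the full class, but the exact rate remains open.

The lower bounds use artificial procedures and priors. They do not show that standard networks behave this way, and we report no experiments.

## 5 Conclusion

Whether inconsistency can be trusted on a single training set depends on how randomness enters training. With Gaussian noise added to gradient sums, agreement between two runs on unlabeled data asymptotically implies a small generalization gap, without any measurement of instability. With Gibbs sampling, the same guarantee requires an exponentially smaller inconsistency.

# Appendix

## A Proof of Theorem 2.1

We use the log-determinant potential of online regression [14]. The idea of setting aside a few directions at a small entropy cost is familiar from mean-field approximation [15].

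The symbol $\lesssim$ hides absolute constants. Since $|\mathrm{gap}|\le1$, by enlarging $c_0$ we may assume that $n$ is large and $1+\mu^2\le\sqrt{\ln n}$. Then $e^{O(\mu^2)}=n^{o(1)}$. Call a quantity *negligible* if it is $\lesssim n^{-c}$ for an absolute $c>0$. Set
$$
a=2\mu^2+\ln\ln n,\qquad A=e^{2a}(\ln n)^4=n^{o(1)}.
$$
Let $K\in[n^{1/8},n^{1/4}]$ be a real parameter. We write $\operatorname{avg}_K$ for the average in which $\ln K$ is uniform.

### A.1 The weights

Let $m=\lfloor n/2\rfloor$. Let $\nu_1$ and $\nu_0$ be the empirical distributions of $z_1,\dots,z_m$ and of $z_{m+1},\dots,z_{2m}$. Put
$$
G(z)=(g_t(z))_{t\le T},\qquad\Sigma=(\nu+\nu_0)(GG^\top).
$$
Then $|G(z)|\le\mu$ and $\operatorname{tr}\Sigma\le2\mu^2$. Call a $T\times T$ matrix *predictable* if, for each $t$, its leading $t\times t$ block is a function of $u_1,\dots,u_{t-1}$ and $z_{m+1},\dots,z_{2m}$. The matrix $\Sigma$ is predictable.

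**Lemma A.1.** *Let $\Gamma\succeq0$ be bounded and predictable. Let $I+\Gamma=LL^\top$ be the Cholesky factorization, and let $N=I-L^{-1}$. Then $L^{-1}$ is lower triangular and predictable, $\|L^{-1}\|\le1$, and $L^{-1}\Gamma L^{-\top}\preceq I$. Moreover, with $\psi(x)=\ln(1+x)-x/(1+x)$,*
$$
\|N\|_F^2\le\operatorname{tr}\psi(\Gamma),\qquad\mathbb E[\,|N\xi|^2\mid Z_n]\le\mathbb E[\ln\det(I+\Gamma)\mid Z_n].
$$

*Proof.* Cholesky factorization and triangular inversion both commute with taking leading blocks. The two matrix bounds follow from $L^{-1}\Gamma L^{-\top}=I-L^{-1}L^{-\top}$. Next,
$$
2\operatorname{tr}N=2\sum_t(1-1/L_{tt})\le2\sum_t\ln L_{tt}=\ln\det(I+\Gamma).
$$
The Frobenius bound follows because $\|N\|_F^2=2\operatorname{tr}N-\operatorname{tr}(\Gamma(I+\Gamma)^{-1})$. Finally, $|L^{-1}\xi|\le|\xi|$ gives $|N\xi|^2\le2\langle\xi,N\xi\rangle$. Row $t$ of the lower triangular matrix $N$ is determined before $\xi_t$ is drawn, so $\langle\xi,N\xi\rangle$ and $\operatorname{tr}N$ have the same conditional mean. ∎

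From now on, $L$ and $N$ are the matrices for $\Gamma=AK\Sigma$. Define $H(z)=L^{-1}G(z)$. Then
$$
|H(z)|\le\mu,\qquad(\nu+\nu_0)(HH^\top)\preceq\frac{I}{AK}. \tag{5}
$$
For a bounded vector $h$ whose coordinate $h_t$ is determined by $Z_n,\xi_1,\dots,\xi_{t-1}$, write $\mathcal E(h)=\exp(\langle h,\xi\rangle-|h|^2/2)$. We have
$$
\mathbb E[\mathcal E(h)\mid Z_n]=1,\qquad\mathcal E(h)\mathcal E(h')=\mathcal E(h+h')e^{\langle h,h'\rangle}.
$$
The weights are $W(z)=\mathcal E(H(z))$. In particular, $\mathbb E[W(z)^2\mid Z_n]\le e^{\mu^2}$. We write $\|\cdot\|_\nu$ for the norm of $L^2(\nu)$.

**Lemma A.2.** *Uniformly over $Z_n$ and over functions $b$ with values in $[0,1]$, the following are negligible:*
$$
\mathbb E\big[\,|\nu(b(W-1))|\ \big|\ Z_n\big],\qquad\mathbb E\big[(\|W-1\|_\nu-\kappa)_+\ \big|\ Z_n\big].
$$

*Proof.* Condition on $Z_n$. For $j\in\{1,2\}$ put $W_j=\mathcal E(jH)$. Let a prime denote evaluation at a second point $z'$. Then
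$$
\begin{aligned}
\mathbb E\big(\nu(b(W_j-1))\big)^2
&=\iint bb'\,\mathbb E\big[\mathcal E(jH+jH')(e^{j^2\langle H,H'\rangle}-1)\big]\,d\nu\,d\nu\\
&\lesssim e^{O(\mu^2)}\Big(\mathbb E\iint\langle H,H'\rangle^2\,d\nu\,d\nu\Big)^{1/2}
\le\frac{e^{O(\mu^2)}\mu}{\sqrt{AK}}.
\end{aligned}
$$
The first inequality is Cauchy–Schwarz together with $|\langle H,H'\rangle|\le\mu^2$. The second uses (5). Taking $j=1$ proves the first claim. Since $W^2\le e^{\mu^2}W_2$, we also have
$$
\|W-1\|_\nu^2\le\kappa^2+e^{\mu^2}|\nu W_2-1|+2|\nu W-1|.
$$
The second claim follows by taking square roots and using the previous estimate with $b=1$. ∎

### A.2 The training loss as a reweighted test loss

Write $\ell=\ell_\Theta$.

**Lemma A.3.** *If $\mathcal B$ is a set of training sets with probability $\delta\ge\exp(-n^{1/10})$, then*
$$
\operatorname{avg}_K\mathbb E\big[\,|\hat\nu\ell-\nu(\ell W)|\ \big|\ Z_n\in\mathcal B\big]\lesssim(1+\mu^2)\sqrt{\frac{\ln\ln n}{\ln n}}.
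$$

*Proof.* Unless stated otherwise, expectations are conditional on $Z_n\in\mathcal B$. This conditioning does not change the distribution of $\xi$.

**Step 1: comparing the two halves.** Let $\Delta=\|(\nu_1-\nu_0)(GG^\top)\|_F$. Before conditioning, exchanging $z_i$ and $z_{m+i}$ preserves the joint law of $(Z_n,u)$. The functions $G$ and $\ell$ are determined by $u$. Hence $(\nu_1-\nu_0)(GG^\top)$ and $(\nu_1-\nu_0)\ell$ are distributed as sums with independent random signs.

For fixed vectors with $\sum_i|v_i|^2\le s^2$, the mean of $\exp(|\sum_i\pm v_i|^2/4s^2)$ is at most $\sqrt2$. This standard bound follows by writing the exponential as a Gaussian integral and using $\cosh x\le e^{x^2/2}$. By Jensen's inequality, the exponent has mean at most $\ln(\sqrt2/\delta)$ after conditioning on $\mathcal B$. Therefore
$$
\mathbb E\Delta+\mathbb E|\hat\nu\ell-\nu_1\ell|\lesssim(1+\mu^2)\sqrt{\frac{\ln(2/\delta)}n}\lesssim n^{-2/5}. \tag{6}
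$$
In particular, $AK\,\mathbb E\Delta$ is negligible. We also have
$$
\nu_1(GG^\top)\preceq\Sigma+\Delta I,\qquad\nu_1(HH^\top)\preceq\Big(\frac1{AK}+\Delta\Big)I. \tag{7}
$$

**Step 2: the cost of the suppressed directions.** The suppressed part of $G$ is $G-H=NG$. Apply Lemma A.1 to the predictable matrix $\Gamma_0=KN\Sigma N^\top$, and call the resulting matrices $L_0,N_0$. Put $\Lambda=\ln\det(I+\Gamma_0)$. Since $\|N\|\le2$, we have $\Lambda\le\operatorname{tr}\Gamma_0\le8K\mu^2$.

Let $\lambda_i$ be the eigenvalues of $\Sigma$, which do not depend on $K$. Split $\Sigma$ spectrally at $1/(AK)$. Subadditivity of $\ln\det(I+\cdot)$ on positive semidefinite matrices gives
$$
\Lambda\le\frac{\|N\|_F^2}A+\sum_{\lambda_i>1/(AK)}\ln(1+4K\lambda_i)\le K\sum_{\lambda_i>0}\lambda_iF(K\lambda_i),
$$
where the second inequality uses Lemma A.1 and
$$
F(x)=\frac{\psi(Ax)}{Ax}+\mathbb 1[x>1/A]\,\frac{\ln(1+4x)}x.
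$$
Integration by parts gives $\int_0^\infty\psi(x)x^{-2}dx=1$. Hence $\int_0^\infty F(x)\,dx/x\le4+4\ln A$. Since $\ln K$ ranges over an interval of length $(\ln n)/8$, every run satisfies
$$
\operatorname{avg}_K\frac\Lambda K\lesssim\frac{\mu^2\ln A}{\ln n}. \tag{8}
$$

**Step 3: hiding a block of examples.** Let $p=K/m\le1/2$. Let $\chi_1,\dots,\chi_m$ be independent Bernoulli$(p)$ variables, independent of everything else, and put $J=\{i:\chi_i=1\}$. Write $G_i=G(z_i)$ and $H_i=H(z_i)$. Define
$$
B=L_0^{-1}\Big(u-\sum_{i\le n,\ i\notin J}G_i-\frac p{1-p}\sum_{i\le m,\ i\notin J}G_i\Big)
=L_0^{-1}\Big(\xi+\sum_{i\le m}\frac{\chi_i-p}{1-p}G_i\Big),
$$
$$
w(z)=\langle H(z),B\rangle-\tfrac12|H(z)|^2,\qquad\widetilde W(z)=e^{\min(w(z),a)},\qquad Q(dz)=\frac{\widetilde W(z)\,\nu(dz)}{\nu\widetilde W}.
$$
The first expression for $B$ shows that $B$ and $Q$ are functions of $J$, $u$, and the examples outside $J$.

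Put $r=B-\xi$, so that $w=\ln W+\langle H,r\rangle$. The second expression for $B$ and Lemma A.1 give $\mathbb E|r|^2\le2\mathbb E\Lambda+4K\mu^2\lesssim K\mu^2$. By (5)–(7) and Cauchy–Schwarz,
$$
\mathbb E(\nu+\nu_1)|\langle H,r\rangle|\lesssim\mu/\sqrt A.
$$
Consequently,
$$
\begin{aligned}
\mathbb E\,\nu|\widetilde W-W|&\le e^a\,\mathbb E\,\nu|\langle H,r\rangle|+e^{-a}\,\mathbb E\,\nu W^2\lesssim\frac1{\ln n},\\
\mathbb E\sum_{i\in J}(w(z_i)-a)_+&\le K\,\mathbb E\,\nu_1\big(|\langle H,r\rangle|+e^{2\mu^2-a}W\big)\lesssim\frac K{\ln n}.
\end{aligned}\tag{9}
$$
The first line uses that $x\mapsto e^{\min(x,a)}$ is $e^a$-Lipschitz. For the second, setting $\chi_i$ to 1 changes $\langle H_i,r\rangle$ by at most $2\mu^2$. We then use $x_+\le e^x$ and $\mathbb E[W(z_i)\mid Z_n]=1$. The first line and Lemma A.2 also give $\mathbb E|\nu\widetilde W-1|\lesssim1/\ln n$.

**Step 4: comparing the block with an iid sample from $Q$.** Let $\mathbf P$ be the joint law of $(J,Z_n,u)$ given $Z_n\in\mathcal B$. Let $\varphi$ be the standard normal density on $\mathbb R^T$. Take as base measure the product of the law of $J$, $\nu^n$, and Lebesgue measure. The density of $\mathbf P$ is $\delta^{-1}\mathbb 1_{\mathcal B}\,\varphi(\xi)$. Let $\mathbf Q$ have density
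$$
\frac{\varphi(B)}{\det L_0}\prod_{i\in J}\frac{\widetilde W(z_i)}{\nu\widetilde W}.
$$
This is a probability density. The product integrates to one over the examples in $J$. By predictability, $B_t$ is affine in $u_t$, with slope $1/(L_0)_{tt}$ and an intercept that are both determined by $J$, the examples outside $J$, and $u_1,\dots,u_{t-1}$. So the first factor is a product of conditional normal densities. Under $\mathbf Q$, the examples in $J$ are iid from $Q$ given all the other variables.

Completing the square gives
$$
\mathrm{KL}(\mathbf P\|\mathbf Q)=\ln\frac1\delta+\mathbb E\Big[\frac{\Lambda+V}2+\sum_{i\in J}(w(z_i)-a)_++|J|\ln\nu\widetilde W\Big], \tag{10}
$$
where
$$
V=\Big|B-\sum_{i\in J}H_i\Big|^2-|\xi|^2-\sum_{i,j\in J,\ i\ne j}\langle H_i,H_j\rangle.
$$
Since $\ln\nu\widetilde W\le\min(a,|\nu\widetilde W-1|)$ and $\mathbb E\big||J|-K\big|\le\sqrt K$, the last term of (10) has expectation at most
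$$
K\,\mathbb E|\nu\widetilde W-1|+a\sqrt K\lesssim K/\ln n.
$$

It remains to bound $\mathbb EV$. Put $\bar H=\nu_1H$ and
$$
D=\frac{L_0^{-1}G}{1-p}-H=L_0^{-1}NG-N_0H+\frac p{1-p}L_0^{-1}G.
$$
Then $B-\sum_{i\in J}H_i=L_0^{-1}\xi-K\bar H+\sum_{i\le m}(\chi_i-p)D(z_i)$. Averaging over $J$ alone,
$$
\begin{aligned}
\mathbb E_JV&=|L_0^{-1}\xi-K\bar H|^2+K(1-p)\nu_1|D|^2-|\xi|^2-K^2|\bar H|^2+pK\nu_1|H|^2\\
&\le-2K\langle\xi,\bar H\rangle+2K\langle N_0\xi,\bar H\rangle+K\nu_1|D|^2+pK\mu^2\\
&\le-2K\langle\xi,\bar H\rangle+|N_0\xi|^2+K^2|\bar H|^2+K\nu_1|D|^2+pK\mu^2.
\end{aligned}
$$
The first inequality uses $|L_0^{-1}\xi|\le|\xi|$, and the second uses $2\langle v,v'\rangle\le|v|^2+|v'|^2$. In the last line, the first term is a martingale sum and has mean zero. The second has mean at most $\mathbb E\Lambda$. For the others, (7) and Lemma A.1 give
$$
\begin{aligned}
K^2|\bar H|^2&\le K/A+K^2\Delta,\\
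K\nu_1|L_0^{-1}NG|^2&\le\operatorname{tr}\big(\Gamma_0(I+\Gamma_0)^{-1}\big)+K\Delta\|N\|_F^2\le\Lambda+2AK^2\mu^2\Delta,\\
K\nu_1|N_0H|^2&\le(1/A+K\Delta)\|N_0\|_F^2\le\Lambda+8K^2\mu^2\Delta.
\end{aligned}
$$
The third summand of $D$ has norm at most $2p\mu$. After division by $K$, every term containing $\Delta$ or $p$ has negligible expectation, and $\ln(1/\delta)/K\le n^{-1/40}$. With (9) and (10), we obtain
$$
\frac{\mathrm{KL}(\mathbf P\|\mathbf Q)}K\lesssim\frac{\mathbb E\Lambda}K+\frac1{\ln n}.
$$

**Step 5: conclusion.** Let $S=\sum_{i\in J}(\ell(z_i)-Q\ell)$. For $s>0$, Hoeffding's lemma gives $\mathbb E_{\mathbf Q}\exp(s|S|-s^2|J|/8)\le2$. Apply the inequality $\mathbb E_{\mathbf P}X\le\mathrm{KL}(\mathbf P\|\mathbf Q)+\ln\mathbb E_{\mathbf Q}e^X$ and optimize over $s$. This gives
$$
\mathbb E|S|\le\sqrt{K\big(\mathrm{KL}(\mathbf P\|\mathbf Q)+\ln2\big)/2}.
$$
On the other hand,
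$$
S=K(\nu_1\ell-Q\ell)+\sum_{i\le m}(\chi_i-p)\ell(z_i)-(|J|-K)Q\ell,
$$
and each of the last two terms has mean absolute value at most $\sqrt K$. Finally,
$$
|Q\ell-\nu(\ell W)|\le|\nu\widetilde W-1|+\nu|\widetilde W-W|.
$$
Together with (6) and (9), these bounds give
$$
\mathbb E|\hat\nu\ell-\nu(\ell W)|\lesssim\sqrt{\frac{\mathbb E\Lambda}K+\frac1{\ln n}}.
$$
Average over $K$, and use Jensen's inequality, (8), and $\ln A=4\mu^2+6\ln\ln n$. ∎

*Proof of Theorem 2.1.* Let $\mathcal B$ consist of the training sets on which $\operatorname{avg}_K\mathbb E[\,|\hat\nu\ell-\nu(\ell W)|\mid Z_n]$ exceeds the bound of Lemma A.3, including its implied constant. That lemma forces $\Pr(\mathcal B)<\exp(-n^{1/10})$.

For any function $b$ with values in $[0,1]$,
$$
-\mathrm{gap}(\Theta)=\big(\hat\nu\ell-\nu(\ell W)\big)+\nu\big((\ell-b)(W-1)\big)+\nu\big(b(W-1)\big).
$$
By Cauchy–Schwarz and $\|\ell-b\|_\nu\le1$, the middle term has absolute value at most $\kappa\|\ell-b\|_\nu+(\|W-1\|_\nu-\kappa)_+$. Average over $K$ and apply Lemma A.2. For every $Z_n\notin\mathcal B$ and every $b$, we obtain
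$$
\mathbb E\big[(|\mathrm{gap}(\Theta)|-\kappa\|\ell_\Theta-b\|_\nu)_+\ \big|\ Z_n\big]\le\rho_n. \tag{11}
$$
For $b(z)=\phi(f_0(x),y)$, the Lipschitz condition and Pinsker's inequality give $\|\ell_\Theta-b\|_\nu^2\le\gamma^2\mathrm{kl}(f_0,\Theta)/2$. This proves (1). For $b=\mathbb E[\ell_\Theta\mid Z_n]$, they give
$$
\mathbb E\big[\|\ell_\Theta-b\|_\nu^2\mid Z_n\big]=\tfrac12\mathbb E\big[\|\ell_\Theta-\ell_{\Theta'}\|_\nu^2\mid Z_n\big]\le\frac{\gamma^2}4\mathcal C(Z_n). \tag{12}
$$
This and Jensen's inequality prove (2). ∎

## B Proof of Proposition 3.1

Let $0\le\kappa'<\kappa$, and let $\xi$ be standard normal. The likelihood ratio $e^{\mu\xi-\mu^2/2}$ has variance $\kappa^2$. Truncating, centering, and rescaling it gives a bounded function $h$ with
$$
\mathbb Eh(\xi)=0,\qquad\mathbb Eh(\xi)^2=1,\qquad\kappa'':=\mathbb Eh(\xi+\mu)>\kappa'.
$$
Take two classes, inputs uniform on $\{1,\dots,n^3\}$, and label always 1. The loss is $1-f[y]$, so $\gamma=1$. For each input $x$, observe the noisy sum $u_x$ of the function $\mu\mathbb 1[X=x]$. This has budget $\mu$. Output $f(\Theta,x)[1]=1/2+\tau h(u_x)$, where $\tau>0$ is small.

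With probability at least $1-1/n$, the training inputs are distinct. Then $u_x$ has law $\mathcal N(\mu,1)$ at training inputs and $\mathcal N(0,1)$ elsewhere. Thus $\overline{\mathrm{gap}}(Z_n)=\tau\kappa''(1-n^{-2})$. With $f_0\equiv(1/2,1/2)$, Taylor expansion gives
$$
\mathcal C(Z_n)=4\tau^2+O(\tau^3+n^{-2}),\qquad\mathbb E[\mathrm{kl}(f_0,\Theta)\mid Z_n]=2\tau^2+O(\tau^3+n^{-2}).
$$
If (1) or (2) held with $\kappa'$ and a vanishing remainder, letting $n\to\infty$ would give $\tau\kappa''\le\tau\kappa'(1+O(\tau))$. This is false for small $\tau$. ∎

## C Proof of Theorem 3.2

The procedure finds the exact maximizer of a randomly perturbed training accuracy. The perturbation is drawn once and shared by all runs, as in replicable learning [16]. We arrange it on a tree so that the maximizer can be found with a small budget.

**Parameters.** Let $M=\lceil\ln^2n\rceil$ and $D=\lceil\sqrt{\ln n/\ln\ln n}\rceil$. Let $k$ be the largest integer with $k^{D+2}M^{2D+8}\le n$, and put $d=k^D$. For large $n$ we have $k\ge2$. Maximality of $k$ and $\ln k\le(\ln n)/D$ give
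$$
n/d\le2^{D+2}k^2M^{2D+8}=\exp\big(O(\sqrt{\ln n\,\ln\ln n})\big). \tag{13}
$$
Use the random-label problem with $d$ inputs. Let $s_x$ be the sum of the training labels at $x$, so that $\mathrm{gap}(\sigma)=\langle\sigma,s\rangle/2n$. We have $\mathbb Es_x^2=n/d$ and $\mathbb Es_x^4\le4(n/d)^2$, so Hölder's inequality gives $\mathbb E\|s\|_1\ge\sqrt{nd}/2$. The Efron–Stein inequality gives $\operatorname{Var}\|s\|_1\le2n$. Hence $\|s\|_1\ge\sqrt{nd}/4$ with probability $1-o(1)$.

**Scores.** Make the inputs the leaves of a complete $k$-ary tree of height $D$. It has at most $2d$ nodes. Put $r_h=M^{h+1}\sqrt{d/n}$. For each node $v$ and each sign vector $\sigma$ on its leaves, draw an independent standard Gumbel variable $\omega_v(\sigma)$. For a leaf $x$, and for a node $v$ of height $h\ge1$, define
$$
F_x(\sigma)=\sigma s_x+\frac{\omega_x(\sigma)}{r_0},\qquad F_v(\sigma)=\sum_{c\text{ child of }v}F_c(\sigma_c)+\frac{\omega_v(\sigma)}{r_h},
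$$
where $\sigma_c$ is the restriction of $\sigma$ to the leaves of $c$. Each score is a linear function of $s$ plus an offset that does not depend on the data. Define the *deficit* at a node of height $h$ by $\mathrm{def}_v(\sigma)=r_h(\max F_v-F_v(\sigma))$. Let $\sigma^*$ be the maximizer at the root.

Condition on the data and on the variables strictly below $v$. The variables $e^{-r_hF_v(\sigma)}$ are then independent exponentials. Let $\pi_v(\sigma)$ be their rates, normalized to sum to one. For $t\ge0$ and integers $j\ge1$,
$$
\Pr[\mathrm{def}_v(\sigma)\le t]\le e^t\pi_v(\sigma),\qquad\Pr\big[\#\{\sigma:\mathrm{def}_v(\sigma)\le t\}>j\big]\le(1-e^{-t})^j. \tag{14}
$$
The first probability equals $e^t\pi_v(\sigma)/(e^t\pi_v(\sigma)+1-\pi_v(\sigma))$. For the second, view the exponentials as first arrivals of independent Poisson processes. The arrival times $T_1<T_2<\cdots$ of their union satisfy $\Pr[T_{j+1}\le e^tT_1]=(1-e^{-t})^j$.

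**Four likely events.** With probability $1-o(1)$ over $(\omega,Z_n)$, all of the following hold.

1. *Every node has at most $M$ vectors of deficit at most 3.* By (14), this fails with probability at most $2d(1-e^{-3})^M$.

2. *At the root, only $\sigma^*$ has deficit at most $1/M$.* By (14), this fails with probability at most $1/M$.

3. *Whenever $\mathrm{def}_v(\sigma)\le1$, every child $c$ has $\mathrm{def}_c(\sigma_c)\le1$.* The distribution $\pi_v$ is a product over children, with factors proportional to $e^{-M\mathrm{def}_c}$ and normalizing constants at least one. Using the first bound in (14) at $v$ and then at $c$, the failure probability for one child is at most
$$
e\,\mathbb E\sum_{\tau:\ \mathrm{def}_c(\tau)>1}e^{-M\mathrm{def}_c(\tau)}\le e\sum_{j\ge1}e^{j+1}e^{-Mj}=O(e^{-M}).
$$
A union bound over nodes applies.

4. *We have $\langle\sigma^*,s\rangle\ge\sqrt{nd}/8$.* Let $\sigma^s$ be a sign vector determined by $s$ with $\langle\sigma^s,s\rangle=\|s\|_1$. Write $h(v)$ for the height of $v$. Optimality of $\sigma^*$ gives
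$$
\|s\|_1-\langle\sigma^*,s\rangle\le\sum_v\frac{\max\omega_v-\omega_v(\sigma^s_v)}{r_{h(v)}}.
$$
The right side is nonnegative and has mean $\sum_hd\ln2/r_h\le2\sqrt{nd}/M$. Now use Markov's inequality.

Fix a value of $\omega$ for which these events have probability $1-o(1)$ over $Z_n$.

**The procedure.** Each leaf starts with the list $\{+1,-1\}$. The procedure works upward. For each non-root node $c$ and each $\tau$ in its list, it observes the noisy sum of
$$
g(x,y)=(MD)^{-1/2}\,y\,\tau_x\,\mathbb 1[x\text{ is a leaf of }c].
$$
This gives an estimate of $F_c(\tau)$. At a node $v$ of height $h$, it uses these estimates to estimate $r_hF_v$ on the product of the children's lists. It keeps the vectors whose estimates are within 2 of the best, truncating the list to $M$ entries if necessary. At the root it outputs the vector with the best estimate. Each example takes part in at most $MD$ sums, so the budget is 1.

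There are at most $2dM$ sums. With probability at least $1-1/n$, all their noises are at most $\ln n$ in absolute value. Every estimate of $r_hF_v$ then has error at most
$$
k\,r_D\sqrt{MD}\,\ln n\le M^{-3/2}<\frac1{2M},
$$
since $kr_D\le M^{-3}$.

By induction on the height, every list contains all vectors of deficit at most 1. Indeed, by event 3 these vectors belong to the product of the children's lists, and they pass the threshold. Every vector that passes has deficit at most 3, so event 1 prevents truncation. By event 2 the output is $\sigma^*$.

Thus two runs differ with probability at most $2/n$, which gives $\mathcal C(Z_n)\le2/n$. By event 4, $\overline{\mathrm{gap}}(Z_n)\ge\sqrt{d/n}/16-1/n$. The theorem follows from (13). ∎

## D Proof of Theorem 3.3

For a training set $Z$, let $a_Z(z)$ and $s_Z(z)$ be the mean and standard deviation of $\ell_\Theta(z)$ over runs on $Z$. By (12), which holds for any procedure, $\nu s_Z\le\frac\gamma2\sqrt{\mathcal C(Z)}$.

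We first verify (3). Let $Z'$ be $Z=Z_n$ with a uniformly chosen example replaced by a fresh point $z$. Then $\mathbb E\,\overline{\mathrm{gap}}=\mathbb E[a_Z(z)-a_{Z'}(z)]$. The likelihood ratio of the two output distributions differs from 1 by at most $e^{2\beta}-1$. So $|a_Z-a_{Z'}|\le(e^{2\beta}-1)s_Z$, and (3) follows from Jensen's inequality.

### D.1 The upper bound

We combine the moment method of [17] with the idea of distance to instability [18]. If $Z$ and $Z^\circ$ differ in at most $k$ places, their output distributions are within a factor $e^{\varepsilon k}$ of each other. Comparing second moments about $a_{Z^\circ}$ and about $a_Z$ gives, pointwise,
$$
|a_Z-a_{Z^\circ}|\le e^{\varepsilon k/2}s_{Z^\circ},\qquad s_{Z^\circ}\le e^{\varepsilon k/2}s_Z. \tag{15}
$$
Let $Z=Z_n$ and $F_Z=1+\nu a_Z-a_Z\in[0,2]$. Then $\nu F_Z=1$ and $\hat\nu F_Z=1+\overline{\mathrm{gap}}(Z)$. For independent uniform indices $i_1,\dots,i_k$,
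$$
(1+\overline{\mathrm{gap}}(Z))^k=\mathbb E_{i_1,\dots,i_k}\prod_{j=1}^kF_Z(z_{i_j}).
$$
Fix the indices, and form $Z^\circ$ by replacing the indexed examples with a fixed point. By (15),
$$
F_Z\le F^+:=F_{Z^\circ}+e^{\varepsilon k/2}(s_{Z^\circ}+\nu s_{Z^\circ}),
$$
and $\mathcal C(Z)\le c$ implies $\nu F^+\le1+\gamma e^{\varepsilon k}\sqrt c$. Both $F^+$ and this last event depend only on $Z^\circ$, which is independent of the indexed examples.

Bound the factor at the first occurrence of each index by $F^+$, and each repeated factor by 2. Each index is a repeat with conditional probability at most $k/n$. Therefore
$$
\mathbb E\big[\mathbb 1[\mathcal C(Z)\le c]\,(1+\overline{\mathrm{gap}}(Z))^k\big]\le\big(1+\gamma e^{\varepsilon k}\sqrt c\big)^k(1+k/n)^k.
$$
Markov's inequality gives (4).

For the bound on $\mathcal G_\beta$, fix $\tau\in(0,1)$, and take $\varepsilon=2\beta$ and $k=\lfloor(1-\tau)\ln(1/c)/(4\beta)\rfloor$. Letting $n\to\infty$ gives
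$$
\ln(1+\mathcal G_\beta(c,\delta))\le2c^{\tau/2}+\frac{\ln(1/\delta)}k.
$$
Let $c\to0$ and then $\tau\to0$.

### D.2 The lower bound

We use the invariance of Ruelle's point process under reweighting [19, 20], and include its short derivation. Fix $\alpha\in(0,1/2)$ and $c\in(0,1)$. Take the random-label problem with $d=n^3$. Let $T_1<T_2<\cdots$ be a unit-rate Poisson process, and let $\sigma^1,\sigma^2,\dots$ be independent uniform models. Define a random prior, independent of the data, by
$$
\pi\propto\sum_jT_j^{-1/\alpha}\,\delta_{\sigma^j}.
$$
The total mass is almost surely finite.

Condition on $Z_n$, and let $E(\sigma)$ be the number of training errors. Let $\zeta$ be the uniform average of $e^{-\alpha\beta E}$. By the Poisson mapping theorem, the points $(\zeta T_je^{\alpha\beta E(\sigma^j)},\sigma^j)$ form a Poisson process with intensity $dt\otimes q$, where $q(\sigma)\propto e^{-\alpha\beta E(\sigma)}$ is a probability distribution. Let $T'_1<T'_2<\cdots$ be its ordered first coordinates. The Gibbs posterior at inverse temperature $\beta$ has weights proportional to $(T'_j)^{-1/\alpha}$, and the corresponding atoms are iid from $q$.

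Let $\sigma^*$ be the first atom. When the training inputs are distinct, which has probability at least $1-1/n$, its training errors are iid Bernoulli$(1/(1+e^{\alpha\beta}))$. Hence, with probability $1-o(1)$,
$$
\mathrm{gap}(\sigma^*)\ge\tfrac12\tanh(\alpha\beta/2)-n^{-1/4}.
$$

The other atoms have total posterior mass at most $R=\sum_{j\ge2}(T'_1/T'_j)^{1/\alpha}$. Put $v=(2/c)^\alpha$. Conditioning on $T'_1=t$ gives $\Pr[T'_2>vT'_1]=1/v$ and
$$
\mathbb E\big[R\,\mathbb 1[T'_2>vT'_1]\big]=\int_0^\infty e^{-vt}\int_{vt}^\infty(t/s)^{1/\alpha}\,ds\,dt=\frac\alpha{1-\alpha}\cdot\frac c{2v}.
$$
By Markov's inequality, $\Pr[R\le c/2]\ge(1-2\alpha)(c/2)^\alpha$. On this event, two runs both return $\sigma^*$ with probability at least $1-c$.

Averaging over $\pi$ shows that, for each large $n$, some fixed prior satisfies
$$
\Pr\big[\mathcal C(Z_n)\le c,\ \ \overline{\mathrm{gap}}(Z_n)>\tfrac12\tanh(\alpha\beta/2)-c\big]\ge(1-2\alpha)(c/2)^\alpha-o(1).
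$$
Finally, fix $\tau\in(0,1)$ and choose $\alpha=(1-\tau)\ln(1/\delta)/\ln(2/c)$. For small $c$, the limiting probability $(1-2\alpha)\delta^{1-\tau}$ exceeds $\delta$. The gap threshold is
$$
\Big(\frac{1-\tau}4-o(1)\Big)\frac{\beta\ln(1/\delta)}{\ln(1/c)}.
$$
Letting $\tau\to0$ completes the proof. ∎
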